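\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\def\qed{\hfill \mbox{\rule{0.5em}{0.5em}}\medskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cli}{\mathcal{I}}
\newcommand{\clk}{\mathcal{K}}
\newcommand{\clc}{\mathcal{C}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\len}{\operatorname{len}}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\allowdisplaybreaks

\title{Polylogarithmic Corrections to Large Deviations and the Cost of Splitting for Brownian Motions with Diagonally Stable Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

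\begin{document}
\maketitle

\begin{abstract}
We consider a semimartingale reflecting Brownian motion (SRBM) in $\RR^d_+$, $d\ge2$, with an invertible covariance matrix, a diagonally stable reflection matrix $R$ (for instance a nonsingular $\mathcal M$-matrix), and a drift $\theta$ with $R^{-1}\theta<0$. Let $p_n$ be the probability that the sum of the coordinates reaches $n$ before the process enters a small neighborhood of the origin. We prove that $\log p_n=-\gamma n+O((\log n)^{d-1})$, where $\gamma$ is the value of the associated variational problem, and that the stationary distribution obeys the same estimate. The order of the error is optimal for $d=2$ and $d=3$. In particular, an explicit three-dimensional SRBM has $\log p_n+\frac23n\sim(\log n)^2/(2\log 4)$, so its tail is not a power times an exponential. When paths are simulated exactly, splitting based on any optimal subsolution has cost $\exp(O((\log n)^{d-1}))$. In the example, no Lipschitz importance function that is independent of $n$ gives polynomial cost.
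\end{abstract}

\tableofcontents

\section{Introduction}

The standard diffusion model for congestion in a network is a Brownian motion that is pushed back whenever one of its coordinates is about to become negative. Harrison and Reiman \cite{HR} introduced these semimartingale reflecting Brownian motions (SRBMs) in connection with queueing networks. Taylor and Williams \cite{TW} settled their existence and uniqueness, and Dupuis and Williams \cite{DW} gave a general condition for positive recurrence.

Much of the later work concerns tail probabilities. Large deviation principles for the stationary distribution were proved by Majewski \cite{Maj} for $\mathcal M$-matrix reflection and by Dupuis and Ramanan \cite{DR} for a wider class with Lipschitz Skorokhod map. The rate is the value of a variational problem, which Avram, Dai and Hasenbein \cite{ADH} solved in the quadrant. For the octant see \cite{EYBB,LH}, and for recent work on the queueing analogue see \cite{Puh}. A large deviation principle determines a probability only up to a factor $e^{o(n)}$. In two dimensions Dai and Miyazawa \cite{DM} found this factor: stationary marginal tails are asymptotic to $bn^{\kappa}e^{-\gamma n}$ with $\kappa\in\{-\frac32,-\frac12,0,1\}$. We know of no comparable published result for $d\ge3$ outside special cases such as product form \cite{HW}. One obstacle is that optimal paths can spiral and have infinitely many pieces \cite{LH}.

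The unknown factor also governs the cost of simulation. Dean and Dupuis \cite{DD} showed that splitting has cost $e^{o(n)}$ when its levels come from a subsolution with the largest possible value at the origin. For Jackson networks, Blanchet, Leder and Shi \cite{BLS} used the product form to improve this to a polynomial bound. Leder, Liu and Wang \cite{LLW} brought splitting to SRBMs. Assuming a Lipschitz Skorokhod map, they identified the decay rate of the overflow probability $p_n$. They obtained subexponential cost for $d=2$ and an improvement over standard Monte Carlo for $\mathcal M$-matrices when $d\ge3$, and they asked for subsolutions closer to the true solution. Their work raises three questions. How far is $p_n$ from $e^{-\gamma n}$? How hard is the solution of the variational problem to approximate? How fast would splitting be if that solution were available?

We address these questions for nondegenerate SRBMs with diagonally stable $R$ and $R^{-1}\theta<0$. This class contains the $\mathcal M$-matrix models of \cite{LLW}, and no continuity or uniqueness of the Skorokhod map is required. Theorem \ref{th:main} bounds the error in $\log p_n\approx-\gamma n$ by $O((\log n)^{d-1})$. Proposition \ref{pr:vp} solves the variational problem to accuracy $\varepsilon$ with $O((\log\frac1\varepsilon)^{d-2})$ linear pieces. Theorem \ref{th:split} shows that splitting with an optimal subsolution and exactly simulated paths has quasi-polynomial cost. Theorem \ref{th:ex} shows that for $d=3$ the order $(\log n)^2$ is attained, both in the probability and in the cost. Thus the polynomial behavior found in \cite{DM} and \cite{BLS} does not extend to SRBMs in general.

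The main tool is deterministic (Theorem \ref{th:skel}). However often a reflected path hits the boundary, the values of its input at polylogarithmically many times already account for almost all of the cost of reaching its endpoint. Several ingredients have earlier sources. Straightening a path within one face is standard \cite{ADH,Maj}. Unfolding a wedge is a classical billiard argument, and shortcuts through an intersection of walls appear in the collision bounds of \cite{BFK}. Linear Lyapunov functions for SRBMs appear in \cite{Chen}, and ours has the form of the exponent of the product form densities of \cite{HW}. The squared logarithm in the example has the same origin as in Mahler's partition problem \cite{Mah,dB}.

Section \ref{sec:pf} gives the model and our assumption. The probability estimates are stated in Section \ref{sec:ld}, the deterministic results in Section \ref{sec:vp}, and the consequences for splitting in Section \ref{sec:split}. Section \ref{sec:ex} presents the example and Section \ref{sec:disc} lists what remains open. All proofs are collected in Section \ref{sec:proofs}.

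We use the following notation. Let $L=\{1,\dots,d\}$ and $S(x)=\sum_ix_i$. For $K\subset L$, $x_K$ and $R_{JK}$ are subvectors and submatrices, and $\one_K$ is the indicator vector of $K$. The $j$th column of $R$ is $R_j$ and the $j$th unit vector is $e_j$. We write $|x|$ for the Euclidean norm, $\|x\|$ for the maximum norm, $\langle x,y\rangle_D=\langle x,Dy\rangle$ and $|x|_D^2=\langle x,x\rangle_D$. For a function on an interval, $\osc f=\sup_{s,t}|f(t)-f(s)|$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the data of the SRBM, but never on $n$.

\section{Problem formulation}\label{sec:pf}

Fix $d\ge2$. Since we do not assume that the Skorokhod problem has a unique solution, we work with all of its solutions.

\begin{definition}[Triples]
A \emph{relaxed triple} on an interval consists of continuous $\RR^d$-valued functions $(\psi,\eta,\phi)$ such that $\phi=\psi+R\eta\ge0$ and $\eta$ is nondecreasing. It is a \emph{triple} if also $\int\phi_j\,d\eta_j=0$ for every $j$. We call $\psi$ the \emph{input}. A relaxed triple is \emph{polygonal} if it consists of finitely many linear pieces.
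\end{definition}

\begin{definition}[SRBM]
An SRBM with data $(\theta,\Sigma,R)$ started at $z\in\RR^d_+$ is an adapted process
\[
Z(t)=z+X(t)+\theta t+RY(t),
\]
where $X$ is a driftless Brownian motion from $0$ with covariance $\Sigma$ in the underlying filtration, $Y$ is adapted, $Y(0)=0$, and $(z+X(t)+\theta t,Y(t),Z(t))_{t\ge0}$ is a triple.
\end{definition}

The following assumption is in force throughout.

\begin{assumption}\label{as}
The matrix $\Sigma$ is invertible. The matrix $R$ is diagonally stable, that is, $\Lambda R+R^T\Lambda$ is positive definite for some positive diagonal matrix $\Lambda$. Moreover $R^{-1}\theta<0$.
\end{assumption}

Nonsingular $\mathcal M$-matrices are diagonally stable \cite{BP}. By comparison, so is every $R=\mathbb I-Q$ for which $(|Q_{ij}|)$ has spectral radius less than one, which is the usual sufficient condition for a Lipschitz Skorokhod map \cite{DI}. The assumption also covers the stable product form models of \cite{HW} and all the stable rotationally symmetric models of \cite{LH}.

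A diagonally stable matrix has positive principal minors and is therefore completely-$\mathcal S$. By \cite{TW} the SRBM exists, is unique in law, and is strong Markov. Inequality \eqref{eq:lyap} below shows that every triple with input $z+\theta t$ is absorbed at the origin. By \cite[Theorem 2.6]{DW}, $Z$ is then positive recurrent and has a unique stationary distribution $\pi$.

Fix $\epsilon\in(0,1)$, and let $A=\{x\in\RR^d_+:S(x)\le\epsilon\}$ and $B_n=\{x\in\RR^d_+:S(x)\ge n\}$. Write $\tau_E$ for the hitting time of a closed set $E$. The probability studied in \cite{LLW} is, in unscaled coordinates,
\[
p_n(z)=\PP_z(\tau_{B_n}<\tau_A).
\]

\section{Large deviation estimates for the rare events}\label{sec:ld}

Let $D=\Sigma^{-1}$. The \emph{cost} of a triple with absolutely continuous input is $\frac12\int|\dot\psi-\theta|_D^2\,dt$. Let $\cli(x,y)$ be the infimum of the cost over triples of any duration for which $\phi$ starts at $x$ and ends at $y$. Put
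\[
\cli(x,E)=\inf_{y\in E}\cli(x,y),\qquad I(y)=\cli(0,y),\qquad\gamma=\min_{S(y)=1}I(y),\qquad\rho_n=(\log n)^{d-1}.
\]
The function $\cli$ is positively homogeneous and satisfies the triangle inequality. Straight paths give $\cli(x,y)\le C|x-y|$, so $\cli$ is Lipschitz. We first record a bound on return times, of a familiar kind.

\begin{proposition}\label{pr:ret}
Under Assumption \ref{as}, $\EE_ze^{c\tau_A}\le Ce^{C|z|}$ for all $z\in\RR^d_+$. In particular $\EE_z\tau_A\le C(1+|z|)$.
\end{proposition}

Next come the basic hitting estimates. The upper bound is uniform in the starting point, as the analysis of splitting requires.

\begin{theorem}\label{th:hit}
Let Assumption \ref{as} hold and let $\clk\subset\RR^d_+\setminus A$ be compact. There is a constant $C$ such that the following hold for all $n\ge3$.
\begin{itemize}
\item[\rm(i)] If $|z|\le n$ and the closed set $E\subset\RR^d_+$ contains a point of norm at most $n$, then
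\[
\PP_z(\tau_E<\tau_A)\le\exp\big(-\cli(z,E)+C\rho_n\big).
\]
\item[\rm(ii)] If $z\in\clk$, $y\in\RR^d_+$, $|y|\le n$, $S(y)\ge2$ and $E=\{x\in\RR^d_+:|x-y|\le\frac12\}$, then
\[
\PP_z(\tau_E<\tau_A)\ge\exp\big(-I(y)-C\rho_n\big).
\]
\end{itemize}
\end{theorem}

These lead to our main result.

\begin{theorem}\label{th:main}
Let Assumption \ref{as} hold and let $\clk\subset\RR^d_+\setminus A$ be compact. There is a constant $C$ such that for all $n\ge3$, $z\in\clk$ and $y\in\RR^d_+$,
\begin{gather*}
|\log p_n(z)+\gamma n|\le C(\log n)^{d-1},\qquad|\log\pi(B_n)+\gamma n|\le C(\log n)^{d-1},\\
\big|\log\pi\{x:|x-y|\le1\}+I(y)\big|\le C\big(\log(3+|y|)\big)^{d-1}.
\end{gather*}
\end{theorem}

For $d=2$ the order of the error is attained by two independent, identically distributed coordinates, where $\pi(B_n)=(1+\gamma n)e^{-\gamma n}$. For $d=3$ it is attained in Section \ref{sec:ex}.

\section{Variational problems}\label{sec:vp}

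Define $H(p)=\langle\theta,p\rangle+\frac12\langle p,\Sigma p\rangle$ and
\begin{equation}\label{eq:ell}
\ell(u)=|\theta|_D|u|_D-\langle\theta,u\rangle_D=\max_{H(p)\le0}\langle p,u\rangle .
\end{equation}
Write $\len\psi=\int|\dot\psi|_D\,dt$. The cost of a triple on $[s,t]$ is at least
\begin{equation}\label{eq:len}
\int_s^t\ell(\dot\psi)\,du=|\theta|_D\len\psi-\langle\theta,\psi(t)-\psi(s)\rangle_D,
\end{equation}
with equality when the input is run at constant speed $|\theta|_D$. A change of time turns triples into triples. So when the end values of a triple are fixed, minimizing its cost means minimizing the length of its input.

The next theorem applies to any continuous input, including a Brownian path of infinite length.

\begin{theorem}\label{th:skel}
Under Assumption \ref{as} there is a constant $C$ with the following property. Let $(\psi,\eta,\phi)$ be a triple on $[s,t]$ and let $0<\varepsilon\le\frac12$. Then there are an integer $N\le C(\log\frac1\varepsilon)^{d-2}$, times $s=t_0\le\dots\le t_N=t$, and a polygonal triple $(\tilde\psi,\tilde\eta,\tilde\phi)$ with at most $N$ pieces and the same initial and final values as $(\psi,\eta,\phi)$, such that
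\begin{equation}\label{eq:skel}
\len\tilde\psi\le\sum_{k=1}^N|\psi(t_k)-\psi(t_{k-1})|_D+\varepsilon\osc\psi .
\end{equation}
\end{theorem}

In general $\tilde\psi$ is not the linear interpolation of $\psi$. Interpolating a triple at a few times usually destroys the condition $\int\phi_j\,d\eta_j=0$.

\begin{proposition}\label{pr:vp}
Under Assumption \ref{as}, for every $y\in\RR^d_+\setminus\{0\}$ and $0<\varepsilon\le\frac12$ there is a polygonal triple from $0$ to $y$ with at most $C(\log\frac1\varepsilon)^{d-2}$ pieces and cost at most $I(y)+\varepsilon|y|$. It can be chosen so that $\phi$ does not return to $0$ and $|\phi|\le C|y|$.
\end{proposition}

Suppose we specify, for each of $N$ pieces, a set of coordinates that vanish on it and may be pushed. By \eqref{eq:len}, minimizing the cost is then a second-order cone program. Hence $I(y)$ is obtained to within $\varepsilon|y|$ from $2^{dN}$ such programs, with $N=O((\log\frac1\varepsilon)^{d-2})$. For $d=3$ their number is polynomial in $1/\varepsilon$.

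\section{Splitting algorithms for SRBMs}\label{sec:split}

We use subsolutions in the sense of \cite{DD,LLW}.

\begin{definition}
A function $\bar T$ on $\{x\in\RR^d_+:S(x)\le1\}$ is a \emph{subsolution} if $\bar T\le0$ on $\{S=1\}$ and $\bar T(x)-\bar T(y)\le\cli(x,y)$ for all $x,y$. It is \emph{optimal} if $\bar T(0)=\gamma$.
\end{definition}

For example, $\gamma-I$ is an optimal subsolution. Fix $z\notin A$ and an integer $r\ge2$, and take $n\ge3$ with $n>S(z)$. Let $V_n$ be a continuous function on $\{x\in\RR^d_+:S(x)\le n\}$ with $V_n\le0$ on $\{S=n\}$, and put $l=\lceil V_n(z)^+/\log r\rceil$. The algorithm is as follows.
\begin{itemize}
\item One particle of generation $0$ starts at $z$. Particles move as independent copies of $Z$ and are removed on reaching $A$.
\item For $k=1,\dots,l$, a particle of generation $k-1$ that reaches $\{V_n\le(l-k)\log r\}$ is replaced there by $r$ particles of generation $k$.
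\item Particles of generation $l$ stop on reaching $B_n$. If $N_n$ of them do so, the output is $s_n=r^{-l}N_n$.
\end{itemize}
Each of the $r^l$ possible lines of descent follows the law of $Z$, so $\EE s_n=p_n(z)$. Let the work $w_n$ be the number of particles plus the sum of their lifetimes. By Chebyshev's inequality, $O(\EE s_n^2/p_n(z)^2)$ runs give a prescribed relative accuracy. We therefore define the \emph{cost of the algorithm} as
\[
\clc_n=\EE w_n\cdot\frac{\EE s_n^2}{p_n(z)^2}.
\]
This model takes paths of $Z$ to be simulated exactly, and so leaves out the discretization bias studied in \cite{LLW}.

\begin{theorem}\label{th:split}
Let Assumption \ref{as} hold and let $\bar T$ be an optimal subsolution. If $V_n(x)-n\bar T(x/n)$ is bounded uniformly in $x$ and $n$, then $\clc_n\le\exp(C(\log n)^{d-1})$.
\end{theorem}

Such a $V_n$ can be constructed without solving the variational problem exactly. Use Proposition \ref{pr:vp} with $\varepsilon=1/n$ to approximate $I$ at the lattice points of $[0,n]^d$, and interpolate to get a continuous function $\hat I$. Then $V_n=\min_{S=n}\hat I-\hat I$ satisfies the hypothesis with $\bar T=\gamma-I$.

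Conversely, the correction to the large deviation approximation gives a lower bound on the cost whenever the importance function does not depend on $n$.

\begin{proposition}\label{pr:low}
If $V_n(x)=nV(x/n)$ for a Lipschitz function $V$, then
\[
\log\clc_n\ge\big|\log p_n(z)+nV(0)^+\big|-C .
\]
\end{proposition}

\section{A three-dimensional example}\label{sec:ex}

Consider the data
\begin{equation}\label{eq:data}
\theta=\begin{bmatrix}-1\\-1\\-1\end{bmatrix},\qquad\Sigma=\mathbb I,\qquad R=\begin{bmatrix}1&1&0\\0&1&1\\1&0&1\end{bmatrix}.
\end{equation}
Assumption \ref{as} holds, because $R+R^T=\mathbb I+\one\one^T$ and $R^{-1}\theta=-\frac12\one$. The model belongs to the rotationally symmetric family of \cite{LH}.

\begin{theorem}\label{th:ex}
For the data \eqref{eq:data}, uniformly for $z$ in compact subsets of $\RR^3_+\setminus A$,
\begin{equation}\label{eq:ex}
\log p_n(z)=-\frac23n+\frac{(\log n)^2}{2\log4}+O(\log n\,\log\log n),
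\end{equation}
and $\log\pi(B_n)$ has the same expansion. If the algorithm of Section \ref{sec:split} uses $V_n(x)=nV(x/n)$ with $V$ Lipschitz, then
\[
\liminf_{n\to\infty}\frac{\log\clc_n}{(\log n)^2}\ge\frac1{2\log4}.
\]
If $V$ is an optimal subsolution, then $\log\clc_n=\Theta((\log n)^2)$.
\end{theorem}

The following picture motivates the proof. One cheapest way to overflow is to travel along an axis. At any height $y$, and at no extra cost, the path may instead cross a face and land on the next axis at height $4y$, where it has the same choice again. The total weight $u(y)$ of the optimal routes to height $y$ should therefore satisfy Mahler's equation $u'(y)=cu(y/4)$. Its positive solutions have $\log u(y)\sim(\log y)^2/(2\log4)$.

\section{Discussion}\label{sec:disc}

Under Assumption \ref{as}, the variational problem determines overflow probabilities up to a quasi-polynomial factor. From dimension three on, a polynomial factor cannot be expected in general. The example also shows that a subsolution which is optimal in the large deviation sense need not give a polynomial algorithm.

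Several questions remain. We do not know whether the exponent $d-1$ is optimal for $d\ge4$. In the example $|\mathbb I-R|$ has spectral radius exactly one, so the example says nothing against a smaller error for $\mathcal M$-matrices or for Lipschitz Skorokhod maps. Our lower bound on the cost does not apply to importance functions that are tuned to $n$, or to other algorithms.

\section{Proofs}\label{sec:proofs}

Replacing $R$ by $R\Lambda^{-1}$ and $\eta$ by $\Lambda\eta$ changes neither $Z$ nor $\cli$. We therefore assume from now on that
\begin{equation}\label{eq:pd}
\langle x,Rx\rangle\ge c|x|^2,\qquad x\in\RR^d .
\end{equation}
This property passes to principal submatrices and to Schur complements. We use three facts about triples.

First, because $R$ is completely-$\mathcal S$, the oscillation inequality of Bernard and El Kharroubi \cite{BE} holds. For every triple on every interval,
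\begin{equation}\label{eq:osc}
\osc\phi+\osc\eta\le C\osc\psi .
\end{equation}

Second, suppose that the input increments of a sequence of triples on $[0,T]$ converge uniformly. By \eqref{eq:osc} and the Arzel\`a--Ascoli theorem, along a subsequence the increments of $\eta$ and $\phi$ converge uniformly to those of a triple. (A coordinate of $\phi$ whose initial value diverges is never pushed, so that value may be replaced by a large constant.) We call this \emph{passing to the limit}.

Third, if $\psi$ is absolutely continuous, then so are $\eta$ and $\phi$, by \eqref{eq:osc}. Almost everywhere, $\dot\eta_j=0$ on $\{\phi_j>0\}$ and $\dot\phi_j=0$ on $\{\phi_j=0\}$. Hence $\langle\dot\eta,\dot\phi\rangle=0$, and for every $\beta\in\RR^d_+$,
\begin{equation}\label{eq:lyap}
\frac d{dt}\langle\beta,\phi\rangle=-\big\langle\dot\eta-\beta,\ R(\dot\eta-\beta)+\dot\psi+R\beta\big\rangle\le-c|\dot\eta-\beta|^2+C|\dot\psi+R\beta|^2 .
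\end{equation}
Note that $|\dot\eta-\beta|\ge\beta_j$ whenever $\phi_j>0$.

Section \ref{ss:3} uses the results of Section \ref{sec:vp}. Their proofs, in Section \ref{ss:4}, use only the three facts above.

\subsection{Proofs for Section \ref{sec:ld}}\label{ss:3}

\begin{lemma}\label{le:step}
For any drift and any $M\ge1$ there is $c>0$ such that, for all $y,z\in\RR^d_+$ with $|y-z|\le M$,
\[
\PP_z\Big(\sup_{t\le1}|Z(t)-z-t(y-z)|\le1/M\Big)\ge c .
\]
\end{lemma}

\noindent{\bf Proof.} Take $\kappa>0$ small. Let $f$ move linearly from $z$ to $z+\kappa\one$ on $[0,\kappa]$, and then linearly to $y+\kappa\one$ on $[\kappa,1]$. Consider triples started at $z$, with $\eta(0)=0$, whose input stays within $\zeta$ of $f$. As $\zeta\to0$, $\eta(\kappa)\to0$ uniformly in $z$. Indeed, passing to the limit gives $\langle\dot\eta,\one+R\dot\eta\rangle=0$ on $[0,\kappa]$, so $\dot\eta=0$ by \eqref{eq:pd}. For small $\zeta$ there is then no pushing after time $\kappa$, and $\phi$ stays close to $f$. The probability that the Brownian input stays within $\zeta$ of $f$ is bounded below uniformly in $y$ and $z$. \qed

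The next lemma replaces Lipschitz continuity of the Skorokhod map. What matters is that its constant does not depend on $\beta$.

\begin{lemma}\label{le:unif}
Let $R$ be a square matrix of any size satisfying \eqref{eq:pd}. There is a constant $C$ such that for all $\beta\ge0$, all $h>0$, and all triples on $[0,T]$ with $\sup_t|\psi(t)-\psi(0)+tR\beta|\le h$,
\begin{itemize}
\item[\rm(i)] $|\phi(t)|\le C(|\phi(0)|+h)$ for all $t$;
\item[\rm(ii)] $|\phi(t)|\le Ch$ whenever $t\min_j\beta_j\ge C|\phi(0)|$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} We use induction on the size of $R$. The case $\beta=0$ follows from \eqref{eq:osc}. Otherwise rescale time so that $|\beta|=1$. By compactness it suffices to treat $\beta$ near a given unit vector $\beta^*\ge0$. Let $J=\{j:\beta^*_j>0\}$ and $\Phi=\langle\beta^*,\phi\rangle$, which is comparable to $|\phi_J|$.

If $\beta=\beta^*$ and $h=0$, then by \eqref{eq:lyap} there is $t_0$ such that $\dot\Phi\le-1/t_0$ while $\Phi>0$. Rescaling space and time so that $\Phi(s)=1$ and passing to the limit, we obtain $\kappa>0$ such that
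\[
|\beta-\beta^*|\le\kappa\ \text{ and }\ \Phi(s)\ge h/\kappa\quad\Longrightarrow\quad\Phi\big(s+t_0\Phi(s)\big)\le\Phi(s)/2 .
\]
Iterate this, using \eqref{eq:osc} within each step. If $\Phi\ge h/\kappa$ throughout $[s,t]$, we get $t-s\le2t_0\Phi(s)$ and $\Phi(t)\le C\Phi(s)$. Choosing $s$ as small as possible gives
\begin{equation}\label{eq:J}
|\phi_J(t)|\le C(|\phi(0)|+h)\ \text{ for all }t,\qquad|\phi_J(t)|\le Ch\ \text{ for }t\ge s_0:=2t_0\Phi(0).
\end{equation}
If $K=J^c$ is empty we are done. Otherwise let $b(t)=\psi(t)-\psi(0)+tR\beta$ and $\tilde R=R_{KK}-R_{KJ}R_{JJ}^{-1}R_{JK}$. Eliminating $\eta_J$, we find that increments over any interval satisfy
\[
\Delta\phi_K=\tilde R(\Delta\eta_K-\beta_K\Delta t)+\Delta b_K+R_{KJ}R_{JJ}^{-1}(\Delta\phi_J-\Delta b_J).
\]
So the induction hypothesis applies to $\phi_K$ and $\tilde R$. Applied from time $0$, together with \eqref{eq:J}, it gives (i). Applied from time $s_0$, it gives $|\phi_K(t)|\le Ch$ once $(t-s_0)\min_j\beta_j\ge C(|\phi(0)|+h)$. This proves (ii) when $|\phi(0)|\ge h$. When $|\phi(0)|<h$, (ii) follows from (i). \qed

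\noindent{\bf Proof of Proposition \ref{pr:ret}.} Apply Lemma \ref{le:unif}(ii) with $\beta=-R^{-1}\theta>0$. For a constant $C_0$ and $t_z=C_0|z|$ we get $|Z(t_z)|\le C\sup_{s\le t_z}|X(s)|$. Hence there are a small $a>0$ and a large $M$ such that
\[
\EE_z\,e^{at_z+2aC_0|Z(t_z)|}\le Ce^{(aC_0+Ca^2)|z|}\le e^{2aC_0|z|},\qquad|z|>M .
\]
Repeat such steps until one ends in $\{|x|\le M\}$. The time $\sigma$ at which this happens satisfies $\EE_ze^{a\sigma}\le e^{2aC_0|z|}$. From $\{|x|\le M\}$, Lemma \ref{le:step} gives $Z(1)\in A$ with probability at least $c$, and by \eqref{eq:osc} each exponential moment of $|Z(1)|$ is uniformly bounded. Thus $\tau_A$ is at most $\sigma$ plus the duration of a geometric number of trials, each with a uniformly bounded conditional exponential moment. This gives the first bound, and Jensen's inequality gives the second. \qed

We next show that following one linear piece loses only a polynomial factor. For $x,y\in\RR^d_+$, not both zero, let
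\[
\cli^*(x,y)=\min\{\ell(y-x-R\eta):\ \eta\ge0,\ \eta_j=0\text{ unless }x_j=y_j=0\}.
\]
The function $\ell$ vanishes only on the ray through $\theta$. Since $-R^{-1}\theta>0$ and an admissible $\eta$ has a zero coordinate, $\ell(-R\eta)\ge c|\eta|$. So the minimum is attained, at some $\eta$ with $|\eta|\le C|y-x|$.

\begin{lemma}\label{le:piece}
There is a constant $M\ge4d$ with the following property. Put $O(x)=\{z\in\RR^d_+:|z-x|\le M,\ S(z)\ge2\}$. For all $x,y\in\RR^d_+$, not both zero, there is a time $t$ such that
\[
\PP_z\big(Z(t)\in O(y),\ \tau_A>t\big)\ge(2+|y-x|)^{-C}e^{-\cli^*(x,y)},\qquad z\in O(x).
\]
\end{lemma}

\noindent{\bf Proof.} Take a minimizer $\eta$ and let $J\ne L$ be its support. Put $u=y-x-R\eta$ and $T=|u|_D/|\theta|_D\le C|y-x|$. If $T<1$, then $|y-x|\le C$ by \eqref{eq:osc}, and Lemma \ref{le:step} with target $y+3\cdot\one$ gives the result. Let $T\ge1$ and $v=u/T$. The gradient of $\ell$ at $u$ is $D(v-\theta)$, so minimality gives
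\begin{equation}\label{eq:kkt}
\langle v-\theta,R_j\rangle_D=0,\qquad j\in J .
\end{equation}

Let $\omega(t)=(1+\min(t,T-t))^{1/2}$. Divide $[0,T]$ into $O(\log(2+T))$ blocks such that, on each block, $\omega$ varies by a factor of at most $3/2$ and $\omega^2$ is comparable to the length $\Delta_k$ of the block. Let $\zeta(0)=0$ and $\dot\zeta=M_1\Delta_k^{-1/2}$ on the $k$th block, and set
\[
g(t)=-\zeta(t)R\one_J+M_2(\omega(t)-1)\one_{J^c},\qquad b(t)=X(t)+\theta t-vt-g(t).
\]
The constants $M_1$ and $M_2$ are chosen below. Let $\Omega_0=\{|b(t)|\le\omega(t)\text{ for all }t\le T\}$.

By the Cameron--Martin formula, symmetry and Jensen's inequality,
\[
\PP(\Omega_0)\ge\exp\Big(-\frac12\int_0^T|v-\theta+\dot g|_D^2\,dt\Big)\,\PP\big(|X|\le\omega\text{ on }[0,T]\big).
\]
The last probability is at least $(2+T)^{-C}$. To see this, require also $|X|\le\omega/2$ at the ends of the blocks; by Brownian scaling each block then contributes a factor of at least $c$. In the exponent, the cross term $\langle v-\theta,g(T)\rangle_D$ vanishes by \eqref{eq:kkt}. Also $\frac T2|v-\theta|_D^2=\ell(u)$ and $\int|\dot g|^2\le C\log(2+T)$. Hence $\PP(\Omega_0)\ge(2+T)^{-C}e^{-\cli^*(x,y)}$.

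Suppose that $|Z(0)-x-M_2\one_{J^c}|\le1$ and that $\Omega_0$ occurs. We have
\begin{equation}\label{eq:Z}
Z(t)=Z(0)+\tfrac tT(y-x)+M_2(\omega(t)-1)\one_{J^c}+b(t)+R\big(Y(t)-\tfrac tT\eta-\zeta(t)\one_J\big).
\end{equation}
Work up to the first time that a coordinate outside $J$ vanishes, so that $Y_{J^c}=0$. Since $x_J=y_J=0$, Lemma \ref{le:unif} applies to $Z_J$ and $R_{JJ}$ on the $k$th block, with $h=C\Delta_k^{1/2}$ and $\min_j\beta_j\ge M_1\Delta_k^{-1/2}$. Suppose that $|Z_J|\le C'\Delta_k^{1/2}$ at the start of the block and that $M_1\ge CC'$. Then part (ii) gives $|Z_J|\le C\Delta_k^{1/2}$ at its end, with $C$ independent of $C'$ and $M_1$. Adjacent blocks have comparable lengths. So if we choose first $C'$ and then $M_1$ large, the bound passes from each block to the next. Part (i) now gives $|Z_J|\le C\omega$ throughout.

By the rows of \eqref{eq:Z} in $J$, the last bracket in \eqref{eq:Z} is therefore $O(\omega)$. The other rows give
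\[
\big|Z_i(t)-x_i-\tfrac tT(y_i-x_i)-M_2\omega(t)\big|\le C\omega(t),\qquad i\notin J,
\]
with $C$ independent of $M_2$. Take $M_2=C+2$. Then $Z_i\ge2$ for $i\notin J$. So these coordinates never vanish, $Z$ avoids $A$, and $Z(T)\in O(y)$ for a suitable $M$. Finally, Lemma \ref{le:step} brings $Z$ from any point of $O(x)$ to within distance $1$ of $x+M_2\one_{J^c}$, in unit time and avoiding $A$, with probability at least $c$. \qed

\noindent{\bf Proof of Theorem \ref{th:hit}.} (i) Let $\psi(t)=z+X(t)+\theta t$. Put a grid of mesh $n^{-5}$ on $[0,n^2]$. Let $\Omega_1$ be the event that $\tau_A\le n^2$ and that $\psi$ oscillates by at most $1/n$ on each cell. By Proposition \ref{pr:ret} and Gaussian tail bounds, $\PP_z(\Omega_1^c)\le Ce^{-cn^2}$. This is negligible because $\cli(z,E)\le Cn$.

On $\Omega_1\cap\{\tau_E<\tau_A\}$ we have $\osc\psi\le n^6$ on $[0,\tau_E]$. Apply Theorem \ref{th:skel} there with $\varepsilon=n^{-6}$. By repeating times we may take $N=\lceil C(\log n)^{d-2}\rceil$ to be deterministic. Run the polygonal triple at speed $|\theta|_D$. Then \eqref{eq:len} and \eqref{eq:skel} give
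\[
\cli(z,E)\le\sum_{k=1}^N\ell\big(\psi(t_k)-\psi(t_{k-1})\big)+C .
\]
Round the times down to the grid, and restrict the maximum in \eqref{eq:ell} to an $n^{-7}$-net of $\{H\le0\}$. This changes the sum by at most $CN/n\le C$. So for some ordered grid times $t_k$ and net points $p^k$,
\[
\sum_{k=1}^N\langle p^k,\psi(t_k)-\psi(t_{k-1})\rangle\ge\cli(z,E)-C .
\]
For each deterministic choice, the exponential of the left side has mean at most $1$. There are at most $n^{CN}\le e^{C\rho_n}$ choices. Markov's inequality and a union bound prove (i).

(ii) Take the triple of Proposition \ref{pr:vp} with $\varepsilon=1/n$, and let $0=x^0,\dots,x^N=y$ be the vertices of $\phi$. On a linear piece, only coordinates that vanish at both ends can be pushed. Hence $\sum_k\cli^*(x^{k-1},x^k)\le I(y)+1$. Use Lemma \ref{le:step} to go from $z$ to $O(0)$, Lemma \ref{le:piece} for each piece, and Lemma \ref{le:step} to go from $O(y)$ to $E$. Each stage avoids $A$. By the Markov property, the probability is at least $cn^{-CN}e^{-I(y)}$. \qed

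\begin{lemma}\label{le:stat}
There is a compact set $\clk_0\subset\RR^d_+\setminus A$ with the following property. Let $n\ge3$, and let $E\subset\{S\ge2\}$ be closed, with its boundary relative to $\RR^d_+$ contained in $\{|x|\le n\}$. Let $E'$ be the closed $\frac12$-neighborhood of $E$. Then
\[
\pi(E)\le Cn\sup_{S(z)=1}\PP_z(\tau_E<\tau_A),\qquad\pi(E')\ge\frac c{n^2}\Big(\inf_{z\in\clk_0}\PP_z(\tau_E<\tau_A)-Ce^{-cn^2}\Big).
\]
\end{lemma}

\noindent{\bf Proof.} Start $Z$ from $\pi$. A cycle begins when $Z$, coming from $A$, reaches $\{S=1\}$, and it ends at the next visit to $A$. By \eqref{eq:osc}, each passage from $A$ to $\{S=1\}$ takes time at least $c$ with conditional probability at least $\frac12$. So the mean number of cycles begun by time $T$ is at most $C(1+T)$. By Proposition \ref{pr:ret}, the mean time that a cycle spends in $E$ is at most $Cn$ times the supremum above. All other time spent in $E$ precedes $\tau_A$, which is finite. Divide by $T$ and let $T\to\infty$ to get the first bound.

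By Lemma \ref{le:step}, every ball centered in $\RR^d_+$ has positive $\pi$-measure. Choose $\clk_0$ with $\pi(\clk_0)>0$. From $\clk_0$, $\PP_z(\tau_A>n^2)\le Ce^{-cn^2}$. After reaching $E$, the process stays in $E'$ for time $c$ with probability at least $\frac12$, by \eqref{eq:osc}. The mean time spent in $E'$ during $[0,n^2+1]$ equals $(n^2+1)\pi(E')$, and the second bound follows. \qed

\noindent{\bf Proof of Theorem \ref{th:main}.} For bounded $z$ we have $\cli(z,B_n)\ge\gamma n-C$, so Theorem \ref{th:hit}(i) gives the upper bound on $p_n(z)$. Choose $y$ with $S(y)=n+d$ and $I(y)=\gamma(n+d)$. The points of $\RR^d_+$ within distance $1$ of $y$ lie in $B_n$, so Theorem \ref{th:hit}(ii) gives the lower bound. For large $n$ and $|y|$, the estimates for $\pi$ follow from Theorem \ref{th:hit} and Lemma \ref{le:stat}. For bounded $n$ and $|y|$ they follow from Lemma \ref{le:step}. \qed

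\subsection{Proofs for Section \ref{sec:vp}}\label{ss:4}

The \emph{chord} of a relaxed triple over an interval is the linear interpolation of its two end values. It is again a relaxed triple. It is a triple if every coordinate pushed during the interval vanishes at both ends.

We prove Theorem \ref{th:skel} by induction on the number of coordinates that can be pushed. Let $\delta\in(0,\frac12)$ be a constant, to be fixed in Lemma \ref{le:two}. Call a triple \emph{$K$-isolated} if for every $i\notin K$,
\[
\min\phi_i>0\qquad\text{and}\qquad\osc\phi_j\le4\delta\min\phi_i\quad\text{for all }j\in K\cup\{i\}.
\]
Every triple is $L$-isolated. In a $K$-isolated triple, $\eta_i$ is constant for $i\notin K$.

\begin{lemma}\label{le:two}
If $\delta$ is small enough and $K$ has two elements, then the conclusion of Theorem \ref{th:skel} holds for $K$-isolated triples, with $N\le C$ and with no error term in \eqref{eq:skel}.
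\end{lemma}

\noindent{\bf Proof.} Let $K=\{1,2\}$. For $w\in\RR^2$, let $Pw\in\RR^d$ be the vector with $(Pw)_K=w$ that is $D$-orthogonal to $\{x:x_K=0\}$. Let $\alpha\in(0,\pi)$ be the $D$-angle between $Pe_1$ and $Pe_2$, and fix an integer $q$ with $q\alpha\ge\pi$. (In this proof $\pi$ is the usual constant.)

Suppose that only one coordinate $j$ can be pushed on some interval. Cutting at the first and last zeros of $\phi_j$ gives at most three chords, each of which is a triple. Now let $u_0$ be the first zero of $\phi_1$, let $u_1$ be the first zero of $\phi_2$ at or after $u_0$, and continue alternately up to $u_q$. Define $u_0'\ge\dots\ge u_q'$ in the same way on $[u_q,t]$, working backwards from $t$. Only one coordinate can be pushed on each interval so produced, apart from $[u_q,u_q']$. If one of these times fails to exist, the same is true of the remaining interval, and the chords prove the lemma.

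Otherwise take these chords together with the chord over $[u_q,u_q']$. They form a relaxed triple whose input is inscribed in $\psi$. We will modify each of the two outer parts so that it meets $\{x:x_K=0\}$, remains a triple with a bounded number of pieces, keeps its end values, and has an input that is no longer than before. The chord between the two meeting points is a triple. Substituting it does not increase the length, and this completes the proof.

Each outer part contains $q$ \emph{crossings}, on which $\eta$ is constant and $\phi_K$ moves from one axis of $\RR^2_+$ to the other. Consecutive crossings are joined by a chord on which $\phi_K$ stays on one axis. Say that the $k$th crossing leads from $x^k$ to $y^k$. We may assume that all $x^k_K$ and $y^k_K$ are nonzero, since otherwise no modification is needed. Choose $\lambda_k>0$ with
\[
\lambda_ky^k_K=\lambda_{k+1}x^{k+1}_K\quad(1\le k<q),\qquad\max_k\lambda_k=1 .
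\]
Put $r'=\lambda_1|Px^1_K|_D$, $r''=\lambda_q|Py^q_K|_D$, $\xi=\sum_k\lambda_k\big(y^k-x^k-P(y^k_K-x^k_K)\big)$, and
\[
w'=-\lambda_1Px^1_K+\frac{r'}{r'+r''}\,\xi,\qquad w''=\lambda_qPy^q_K+\frac{r''}{r'+r''}\,\xi .
\]
Then $w'+w''=\sum_k\lambda_k(y^k-x^k)$. Insert an unpushed piece with displacement $w'$ before the first crossing, and one with displacement $w''$ after the last. Multiply the displacement of the $k$th crossing by $1-\lambda_k$, and leave the increments of the joining chords unchanged.

The end values are preserved. On the $k$th crossing, $\phi_K$ now moves from $(1-\lambda_k)x^k_K$ to $(1-\lambda_k)y^k_K$. So the joining chords remain on their axes, and $\phi_K=0$ where $\lambda_k=1$. Both $\phi_1$ and $\phi_2$ vanish somewhere, so $|\phi_K|\le\osc\phi_1+\osc\phi_2$ for the original triple. By isolation, a coordinate $i\notin K$ has therefore been moved by at most $C\delta\min\phi_i$, where $C$ depends only on $\Sigma$. Fix $\delta$ with $C\delta\le1$ for all pairs $K$. The modified part is then a triple.

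It remains to compare lengths. The segments from $\lambda_kPx^k_K$ to $\lambda_kPy^k_K$ form a connected line that crosses a wedge of angle $\alpha$ back and forth $q$ times. Unfolding by reflections gives a planar line of the same length whose polar angle increases by at least $\pi$. It passes through a point opposite to its starting point, at some distance $r$ from the origin. So its length is at least $(r'+r)+(r''-r)=r'+r''$. By orthogonality and Minkowski's inequality,
\[
\sum_k\lambda_k|y^k-x^k|_D\ge\big((r'+r'')^2+|\xi|_D^2\big)^{1/2}=|w'|_D+|w''|_D .
\]
The length removed is thus at least the length inserted. \qed

For more coordinates we need the price of turning a chord into a triple.

\begin{lemma}\label{le:bridge}
Consider a linear relaxed triple of duration $\tau>0$ in which only coordinates in $K$ are pushed. Let $\dot\psi=v$ and $\dot\eta_K=\beta$, and let $x$ and $y$ be the end values of $\phi_K$. Then there is a polygonal triple with the same duration and end values, with at most $2d+1$ pieces, whose input satisfies
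\[
\int|\dot\psi-v|_D^2\,dt\le C_1\Big(\langle\beta,x+y\rangle+\frac{(|x|+|y|)^2}{\tau}\Big).
\]
\end{lemma}

\noindent{\bf Proof.} Change $(\eta_j,\phi_j)$ only for those $j\in K$ with $\beta_j>0$ and $h_j:=x_j+y_j>0$. For such $j$ let $\sigma_j=\min(\tau/4,h_j/\beta_j)$. Let $\phi_j$ fall linearly to $0$ during the first $\sigma_j$ time units, and rise linearly to $y_j$ during the last $\sigma_j$. In between, keep $\phi_j=0$ and let $\eta_j$ make its whole increment linearly. Put $\psi=\phi-R\eta$. This is a triple, and
\[
\int\Big(\dot\phi_j-\frac{y_j-x_j}\tau\Big)^2\le\frac{h_j^2}{\sigma_j}\le\frac{4h_j^2}\tau+\beta_jh_j,\qquad\int(\dot\eta_j-\beta_j)^2=\frac{2\sigma_j\tau\beta_j^2}{\tau-2\sigma_j}\le4\beta_jh_j .
\]
Summing over $j$ gives the result. \qed

\noindent{\bf Proof of Theorem \ref{th:skel}.} Let $\lambda=\log\frac1\varepsilon$. We prove the following claim by induction on the size $m\ge2$ of $K$. For $K$-isolated triples with $\osc\psi\le1$, the theorem holds with $N\le C\lambda^{m-2}$ and with error term $C\lambda^{m-2}\varepsilon$ in \eqref{eq:skel}. The theorem follows on taking $K=L$, scaling, and replacing $\varepsilon$ by a large fixed power of itself. The case $m=2$ is Lemma \ref{le:two}, so let $m\ge3$.

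\emph{Step 1: removing rounds from both ends.} Let $M=\lceil C_0\lambda\rceil$, where $C_0$ is chosen in Step 4. Set $a_0=s$ and $b_0=t$. For $k<M$, let $a_{k+1}$ be the first time in $[a_k,b_k]$, and then $b_{k+1}$ the last time in $[a_{k+1},b_k]$, such that
\begin{equation}\label{eq:round}
\|\phi_K(a_{k+1})-\phi_K(a_k)\|\ge\delta\|\phi_K(a_k)\|,\qquad\|\phi_K(b_{k+1})-\phi_K(b_k)\|\ge\delta\|\phi_K(b_k)\| .
\end{equation}
Call the intervals $[a_k,a_{k+1}]$ and $[b_{k+1},b_k]$ \emph{rounds}. Consider a round of positive duration. Let $i\in K$ be the largest coordinate of $\phi_K$ at its outer end, with value $h>0$. On the round, $\phi_i\ge h/2$ and $\osc\phi_j\le2\delta h$ for all $j\in K$. So the triple is $(K\setminus\{i\})$-isolated there. If one of the times fails to exist, the remaining interval has the same property. The induction hypothesis, applied on at most $2M$ intervals, then proves the claim.

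Otherwise replace each round by the polygonal triple given by the induction hypothesis, and replace $[a_M,b_M]$ by its chord. As the times $t_k$, take all those supplied by the rounds. We obtain a polygonal relaxed triple, again denoted $(\psi,\eta,\phi)$, whose length is at most the sum in \eqref{eq:skel} plus $CM\lambda^{m-3}\varepsilon$. It remains to turn it into a triple while adding at most $2\varepsilon$ to the length and $2d+1$ to the number of pieces.

Change time so that $|\dot\psi|_D=1$ on the rounds; by \eqref{eq:osc}, pieces of a round with constant input can be deleted. Give the middle chord a duration equal to the length of its input plus $\varepsilon$. The total duration is $T=\len\psi+\varepsilon\le CM\lambda^{m-3}$. We keep the names $a_k$ and $b_k$. The values of the triple at these times have not changed, so \eqref{eq:round} still holds.

\emph{Step 2: a sufficient condition.} For $0\le k\le M$, let $\tau_k=b_k-a_k\in[\varepsilon,T]$, $x^k=\phi_K(a_k)$ and $y^k=\phi_K(b_k)$. Let $v^k$, $\beta^k$ and $w^k$ be the averages of $\dot\psi$, $\dot\eta_K$ and $\dot\phi_K$ over $[a_k,b_k]$. Define
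\[
G_k=\int_{a_k}^{b_k}|\dot\psi-v^k|_D^2\,dt,\qquad E_k=\langle\beta^k,x^k+y^k\rangle+\frac{(|x^k|+|y^k|)^2}{\tau_k}.
\]
Suppose that $C_1E_k\le G_k+\varepsilon$ for some $k$. Replace the part on $[a_k,b_k]$ by its chord and apply Lemma \ref{le:bridge}. The result is a triple on the whole interval. The first operation lowers $\int|\dot\psi|_D^2$ by $G_k$, and the second raises it by at most $C_1E_k$. So the new value is at most $T+\varepsilon$. By the Cauchy--Schwarz inequality, the new length is also at most $T+\varepsilon$, as required. It therefore suffices to derive a contradiction from
\begin{equation}\label{eq:fail}
C_1E_k>G_k+\varepsilon\qquad\text{for all }k\le M .
\end{equation}

\emph{Step 3: a monotone quantity.} By \eqref{eq:pd}, for large $C_2$ the quadratic form
\[
Q(u,\beta)=C_2|u|_D^2+\langle\beta,u_K+R_{KK}\beta\rangle
\]
is positive definite. On the rounds $\langle\dot\eta_K,\dot\phi_K\rangle=0$, so $Q(\dot\psi,\dot\eta_K)=C_2|\dot\psi|_D^2$ there. Let $U_k=[a_k,a_{k+1}]\cup[b_{k+1},b_k]$ and
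\[
W_k=\langle\beta^k,y^k-x^k\rangle-C_2G_k=\tau_kQ(v^k,\beta^k)-C_2\int_{a_k}^{b_k}|\dot\psi|_D^2\,dt .
\]
Then
\[
W_{k+1}-W_k=\int_{U_k}Q(\dot\psi,\dot\eta_K)\,dt+\tau_{k+1}Q(v^{k+1},\beta^{k+1})-\tau_kQ(v^k,\beta^k).
\]
Let $f$ equal $(\dot\psi,\dot\eta_K)$ on $U_k$ and $(v^{k+1},\beta^{k+1})$ on $[a_{k+1},b_{k+1}]$. Its average is $(v^k,\beta^k)$, so the right side equals $\int_{a_k}^{b_k}Q(f-(v^k,\beta^k))\,dt$. Keeping only the part over $U_k$ gives
\begin{equation}\label{eq:mono}
W_{k+1}-W_k\ge c\int_{U_k}\big(|\dot\eta_K-\beta^k|^2+|\dot\phi_K-w^k|^2\big)\,dt\ge0 .
\end{equation}

\emph{Step 4: counting the rounds.} Let $\kappa=\delta/(2\sqrt d)$. Call $k<M$ \emph{short} if the measure $|U_k|$ is at most $\kappa\tau_k$. For every other $k$ we have $\tau_{k+1}\le(1-\kappa)\tau_k$. So at most $C\log(T/\varepsilon)$ indices are not short.

Let $k$ be short and put $h=|x^k|+|y^k|$, which is positive by \eqref{eq:fail}. By \eqref{eq:round}, $\int_{U_k}|\dot\phi_K|\ge2\kappa h$. Hence
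\[
\int_{U_k}|\dot\phi_K|^2\ge\frac{4\kappa^2h^2}{|U_k|},\qquad\text{whereas}\qquad\int_{U_k}|w^k|^2\le\frac{|U_k|h^2}{\tau_k^2}\le\frac{\kappa^2h^2}{|U_k|}.
\]
It follows that
\[
\int_{U_k}|\dot\phi_K-w^k|^2\ge\frac14\int_{U_k}|\dot\phi_K|^2\ge\frac{\kappa^2h^2}{\tau_k}.
\]
Now fix $j\in K$. Follow the path from $a_k$ until $\phi_j$ vanishes or the round ends. During this time $\dot\eta_j=0$, and $\phi_K$ moves a distance of at least $\delta x^k_j$. Since $(\beta^k_j)^2+|\dot\phi_K|^2\ge2\beta^k_j|\dot\phi_K|$,
\[
\int_{U_k}\big(|\dot\eta_K-\beta^k|^2+|\dot\phi_K|^2\big)\ge2\delta\beta^k_jx^k_j .
\]
The same argument, run backwards from $b_k$, gives this bound with $y^k_j$ in place of $x^k_j$. Together with \eqref{eq:mono}, these estimates yield $W_{k+1}-W_k\ge cE_k$. By \eqref{eq:fail}, $|W_k|+\varepsilon\le CE_k$. Thus
\[
W_{k+1}-W_k\ge c(|W_k|+\varepsilon)\qquad\text{for short }k .
\]

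The sequence $W_k$ is nondecreasing. Also $|W_k|\le C(T+1/\varepsilon)$, because $G_k\le T$, $\tau_k\ge\varepsilon$, and the increments of $\eta$ and $\phi$ over $[a_k,b_k]$ are bounded, by \eqref{eq:osc} for the original triple. Along short indices, $|W_k|$ decays geometrically while $W_k<-\varepsilon$. The sequence then crosses $[-\varepsilon,\varepsilon]$ in a bounded number of short steps, and afterwards grows geometrically. So there are at most $C\log((T+2)/\varepsilon)$ short indices.

Adding the two counts gives $M\le C(\lambda+\log M)$, with $C$ independent of $C_0$. This is false when $C_0$ is large. Hence \eqref{eq:fail} is impossible. \qed

\noindent{\bf Proof of Proposition \ref{pr:vp}.} Consider a triple that starts at $0$ and does not return there. Integrating \eqref{eq:lyap} with $\beta=-R^{-1}\theta>0$ shows that its duration is at most $C$ times its cost. The same then holds for $\len\psi$ and, by \eqref{eq:osc}, for $\sup|\phi|$.

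Take a triple from $0$ to $y$ with cost at most $I(y)+\varepsilon|y|/2\le C|y|$. Delete the part before its last visit to $0$, so that $\osc\psi\le C|y|$. Apply Theorem \ref{th:skel} with $c\varepsilon$ in place of $\varepsilon$. The sum in \eqref{eq:skel} is at most $\len\psi$. By \eqref{eq:len}, the polygonal triple run at speed $|\theta|_D$ has cost at most $I(y)+\varepsilon|y|$. Finally, delete the part of it before its last visit to $0$. \qed

\subsection{Proofs for Section \ref{sec:split}}

\noindent{\bf Proof of Theorem \ref{th:split}.} Subsolutions are Lipschitz, so $l\log r=\gamma n+O(1)$. For $1\le k\le l$ let $E_k=\{x:S(x)\le n,\ V_n(x)=(l-k)\log r\}$. By continuity, the $k$th splitting along a line of descent takes place at $\tau_{E_k}$, on the event $F_k=\{\tau_{E_k}<\tau_A\}$. The subsolution property gives
\[
\cli(z,E_k)\ge k\log r-C,\qquad\cli(x,\{S=n\})\ge(l-k)\log r-C\quad(x\in E_k).
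\]
By Theorem \ref{th:hit}(i),
\[
\PP_z(F_k)\le r^{-k}e^{C\rho_n},\qquad p_n(x)\le r^{k-l}e^{C\rho_n}\quad(x\in E_k).
\]
The mean size of generation $k$ is $r^k\PP_z(F_k)$. Each particle has mean lifetime at most $Cn$, by Proposition \ref{pr:ret}. Hence $\EE w_n\le e^{C\rho_n}$.

Among ordered pairs of lines of descent, a fraction $r^{-l}$ coincide, and a fraction of at most $r^{1-k}$ separate at the $k$th splitting. Since $\EE_z[p_n(Z(\tau_{E_k}));F_k]=p_n(z)$,
\[
\EE s_n^2\le r^{-l}p_n(z)+\sum_{k=1}^lr^{1-k}\,\EE_z\big[p_n(Z(\tau_{E_k}))^2;F_k\big]\le(1+lr)\,r^{-l}e^{C\rho_n}p_n(z).
\]
By Theorem \ref{th:main}, $r^{-l}\le e^{C\rho_n}p_n(z)$, and the result follows. \qed

\noindent{\bf Proof of Proposition \ref{pr:low}.} Let $\mu=\EE N_n=r^lp_n(z)$. Then $\EE w_n\ge\max(1,\mu)$. As $N_n$ is an integer, $\EE s_n^2/p_n(z)^2=\EE N_n^2/\mu^2\ge\max(1,1/\mu)$. So $\log\clc_n\ge|\log\mu|$. It remains to note that $l\log r=nV(0)^++O(1)$. \qed

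\subsection{Proofs for Section \ref{sec:ex}}

Here the data are \eqref{eq:data}, and indices are read modulo $3$. Thus $R_j=e_j+e_{j-1}$ and $H(p)=\frac12|p|^2-S(p)$. Write $\gamma=\frac23$; by Theorem \ref{th:main}, the two lemmas below show that this agrees with the earlier meaning of $\gamma$. Let $\tau=\tau_A\wedge\tau_{B_n}$, and take $n$ large. The point $z$ in both lemmas ranges over a compact subset of $\RR^3_+\setminus A$.

\begin{lemma}\label{le:up}
$\log p_n(z)\le-\gamma n+(\log n)^2/(2\log4)+C\log n\log\log n$.
\end{lemma}

\noindent{\bf Proof.} Let $f(s)=1-\sqrt{1-2s^2}$, so that $H(f(s),s,-s)=0$. We have $0<f(s)<s$ on $(0,\gamma)$, $f(s)\le2s^2$, $f(\gamma)=\gamma$ and $f'(\gamma)=4$. Define
\[
s_0=\gamma-\frac1n,\qquad\delta_k=\frac{s_k(s_k-f(s_k))}{6\log n},\qquad s_{k+1}=f(s_k)+6\delta_k<s_k .
\]
The function $u^2/2-u$ has slope at most $-\frac13$ on $[0,\gamma]$. Therefore
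\begin{equation}\label{eq:Hneg}
H(s_{k+1},s_k,-s_k-\delta_k)\le-2\delta_k+\delta_k(1+s_k+\delta_k/2)\le0 .
\end{equation}
Let $m$ be the first index with $s_{m+1}\le1/n$. Put $c_k=\prod_{i=0}^k(2/\delta_i)$ and
\[
F(x)=e^{s_1S(x)}+\sum_{k=0}^mc_k\sum_{j=1}^3\exp\big(s_{k+1}x_{j-1}+s_kx_j-(s_k+\delta_k)x_{j+1}\big).
\]
By \eqref{eq:Hneg} and $H(s_1\one)<0$, we have $\frac12\Delta F+\langle\theta,\nabla F\rangle\le0$.

Consider $\langle\nabla F,R_3\rangle$ on the face $\{x_3=0\}$, and put $c_{-1}=1$. The first term of $F$ contributes at most $2e^{s_1(x_1+x_2)}$. For each $k$, the terms with $j=1,2,3$ contribute at most
\[
0,\qquad-2c_{k-1}e^{s_{k+1}x_1+s_kx_2},\qquad2c_ke^{s_{k+1}x_2},
\]
respectively. The negative contribution for $k=0$ cancels that of the first term. The negative contribution for $k+1$ cancels the positive one for $k$. What remains is at most $2c_me^{s_{m+1}x_2}\le6c_m$ on $\{S\le n\}$. By symmetry the same bound holds on the other two faces.

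Summing the coordinates of $Z$ gives $2\EE_zS(Y(\tau))\le n+3\EE_z\tau\le Cn$. Also $F(z)\le Cc_m$. It\^o's formula now yields
\[
e^{s_1n}p_n(z)\le\EE_zF(Z(\tau))\le Cnc_m .
\]
Since $s_1=\gamma-O(1/n)$, it remains to estimate $\log c_m=\sum_k\log(2/\delta_k)$.

Let $u_k=\gamma-s_k$. While $u_k$ is below a small constant, $u_{k+1}=u_k(4+O(u_k)+O(1/\log n))$. This phase lasts $\log_4n+O(1)$ steps. During it, $u_k$ is comparable to $4^k/n$ and $\delta_k$ is comparable to $u_k/\log n$. Its contribution is
\[
\sum_{0\le k\le\log_4n}(\log n-k\log4)+O(\log n\log\log n)=\frac{(\log n)^2}{2\log4}+O(\log n\log\log n).
\]
A bounded number of further steps, each contributing $O(\log\log n)$, bring $s_k$ below $1/9$. From then on $s_{k+1}\le3s_k^2\le s_k^{3/2}$ and $\delta_k\ge cs_k^2/\log n$. So $\log(1/s_k)$ grows geometrically. As $s_m>1/n$, this last phase contributes $O(\log n)$. \qed

\begin{lemma}\label{le:down}
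$\log p_n(z)\ge-\gamma n+(\log n)^2/(2\log4)-C\log n\log\log n$.
\end{lemma}

\noindent{\bf Proof.} \emph{Step 1: a recursion.} For $S(x)<n$ define
\begin{align*}
G^j_0(x)&=\EE_x\big[e^{-2\gamma Y_j(\tau)};\ \tau_{B_n}<\tau_A\big],\\
G^j_{m+1}(x)&=\EE_x\int_0^\tau2\gamma e^{-2\gamma Y_j(t)}G^{j+1}_m(Z(t))\,dY_{j+1}(t).
\end{align*}
Apply the strong Markov property at the inverse times of the processes $Y_i$. It shows that $G^j_m(x)$ is the expectation, on the event $\{\tau_{B_n}<\tau_A\}$, of
\[
\int_{0<t_1<\dots<t_m<\tau}e^{-2\gamma Y_j(t_1)}\prod_{k=1}^m2\gamma e^{-2\gamma(Y_{j+k}(t_{k+1})-Y_{j+k}(t_k))}\,dY_{j+k}(t_k),\qquad t_{m+1}=\tau .
\]
Bound the first factor by $1$ and integrate over $t_1,t_2,\dots$ in turn. Each integral is at most $1$. Hence $G^j_m\le p_n$.

Let $w^j=e_{j-1}+e_j-e_{j+1}$. Then $H(\gamma w^j)=0$, $\langle w^j,R_j\rangle=2$, and $\langle w^j,R_i\rangle=0$ for $i\ne j$. Let $\QQ^j$ denote probability and expectation for the SRBM with drift $\theta+\gamma w^j$. Its density with respect to $\PP$ up to time $t$ is
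\[
\exp\big(\gamma\langle w^j,X(t)+\theta t\rangle\big)=\exp\big(\gamma\langle w^j,Z(t)-Z(0)\rangle-2\gamma Y_j(t)\big).
\]
Put $g^j_m(x)=e^{\gamma n-\gamma\langle w^j,x\rangle}G^j_m(x)$. We have $\langle w^j,x\rangle\le S(x)$ on the orthant, and $\langle w^{j+1}-w^j,x\rangle=-2x_{j-1}$ when $x_{j+1}=0$. Therefore
\begin{equation}\label{eq:rec}
\begin{aligned}
g^j_0(x)&\ge\QQ^j_x(\tau_{B_n}<\tau_A),\\
g^j_{m+1}(x)&=\QQ^j_x\int_0^\tau2\gamma e^{-2\gamma Z_{j-1}(t)}g^{j+1}_m(Z(t))\,dY_{j+1}(t).
\end{aligned}
\end{equation}

\emph{Step 2: one change of axis.} We claim that there are constants $M\ge1$, $y_0\ge3$ and $c>0$ with the following property. If $x_{j-1}=y\in[y_0,n/6]$ and $x_j,x_{j+1}\le M$, then $\QQ^j_x(\tau_{B_n}<\tau_A)\ge c$ and
\begin{equation}\label{eq:gain}
\QQ^j_x\int_0^\tau1\Big\{Z_{j-1}\le M,\ 4y\le Z_j\le4y+\frac y{\log y}\Big\}\,dY_{j+1}\ge\frac{cy}{\log y}.
\end{equation}
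By symmetry take $j=2$. By Lemma \ref{le:step}, at the price of a constant factor we may start within distance $1$ of $(y,M_1,0)$, where $M_1$ is a constant to be chosen. Under $\QQ^2$ the increment of the input is $-\frac t3(1,1,5)+W(t)$, with $W$ a standard Brownian motion. Choose $M_0$ so that each of the events
\[
\Omega'=\{\|W(s)\|\le M_0+s^{2/3}\ \forall s\},\qquad\Omega''_t=\{\|W(t)-W(s)\|\le M_0+(t-s)^{2/3}\ \forall s\le t\}
\]
has probability at least $\frac34$. Until $Z_2$ vanishes, the system is triangular:
\begin{align*}
Z_1&=Z_1(0)-t/3+W_1+Y_1,\\
Z_3&=Z_3(0)-5t/3+W_3+Y_1+Y_3,\\
Z_2&=Z_2(0)-t/3+W_2+Y_3 .
\end{align*}
On $\Omega'$, the one-dimensional reflection formula gives
\[
Y_1(t)\approx(t/3-y)^+,\qquad Y_3(t)\approx5t/3-(t/3-y)^+,\qquad Z_2(t)\approx M_1+\min(4t/3,\ t+y),
\]
where each error is at most $C(1+t^{2/3})$ and $C$ depends only on $M_0$. For large $M_1$ it follows that $Z_2\ge2$ at all times and that $Z_2\to\infty$. This proves the first part of the claim.

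Now let $y_0$ be large, and let $t$ be an integer in $[3y+y^{3/4},\,3y+y/(2\log y)]$. With probability at least $\frac12$, $\Omega''_t$ occurs and the bound in $\Omega'$ holds up to time $t$. On this event $S(Z)\le\frac{11}2y$ up to time $t$, and
\[
4y+\tfrac12y^{3/4}\le Z_2(t)\le4y+\frac{3y}{4\log y}.
\]
Also $Y_1(t)>0$ and $Y_3(t)>0$, so both $Z_1$ and $Z_3$ have vanished by time $t$. If $s$ is the last zero of $Z_1$, then $Z_1(t)\le-\frac13(t-s)+M_0+(t-s)^{2/3}\le C$. If $s$ is the last zero of $Z_3$, subtracting the first equation from the second gives
\[
Z_3(t)\le Z_1(t)-\tfrac43(t-s)+2M_0+2(t-s)^{2/3}\le C .
\]
These constants depend only on $M_0$. During $[t,t+1]$, require the increments of $W$ to stay within distance $1$ of the linear path with velocity $(0,0,-M_2)$, where $M_2$ is a large constant. This has conditional probability at least $c$. Then $Y_3$ grows by at least $1$, while $Z_1\le C+2=:M$, and $Z_2$ and $Z_3$ move by a bounded amount. So $[t,t+1]$ contributes at least $c$ to the left side of \eqref{eq:gain}. Summing over $t$ proves the claim.

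\emph{Step 3: iteration.} Start from a point $x$ with $x_1\in[y_0,2y_0]$ and $x_2,x_3\le M$. The points counted in \eqref{eq:gain} have $Z_{j+1}=0$. They therefore have the form required in Step 2, with $j+1$ in place of $j$ and a new value of $y$. After $k$ changes of axis we have $y\ge4^ky_0$, and so $\log y\ge k+1$. By induction, also $y\le2(k+1)4^ky_0$. Let $m$ be the largest integer with $2(m+1)4^my_0\le n/6$, so that $m=\log_4n+O(\log\log n)$. By \eqref{eq:rec} and Step 2,
\[
g^2_m(x)\ge c\prod_{k=0}^{m-1}\frac{c\,4^k}{\log n}\ge\exp\Big(\frac{(\log n)^2}{2\log4}-C\log n\log\log n\Big).
\]
Since $p_n(x)\ge G^2_m(x)\ge ce^{-\gamma n}g^2_m(x)$, the lemma holds at these points $x$. By Lemma \ref{le:step}, they are reached from $z$ before $\tau_A$ with probability at least $c$. \qed

\noindent{\bf Proof of Theorem \ref{th:ex}.} Lemmas \ref{le:up} and \ref{le:down} give \eqref{eq:ex}. Lemma \ref{le:stat} transfers the expansion to $\pi(B_n)$: use $E=B_n$ for the upper bound and $E=B_{n+1}$ for the lower bound. Inserting \eqref{eq:ex} into Proposition \ref{pr:low} gives the lower bound on $\clc_n$, whether or not $V(0)=\frac23$. Theorem \ref{th:split} with $d=3$ gives the upper bound for an optimal subsolution. \qed

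\end{document}
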